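\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Concavity of Tsallis Entropy along Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun showed that the Tsallis entropy of index $q$, when finite, is concave along the heat flow $\phi_t$ on $\R^d$ if $q\in(0,3]$ and $d=1$, or if $q\in[1,3]$ and $d\ge2$, and that the endpoint $q=3$ is sharp for every $d$. We give a short, self-contained proof of the whole theorem. In the variable $g=\phi_t^{q/3}$, the second derivative of the entropy consists of three integrals. The only one without a sign vanishes in dimension one, and in general Bochner's formula evaluates it. No auxiliary sharp functional inequality is needed. Sharpness follows from Fatou's lemma in all dimensions at once, and one application of Jensen's inequality justifies all the integrations by parts. The same formula recovers Sun's results on Tsallis entropy power, which for $q>1$ require small $\int\phi_0^q$ or large time, and extends them to $q=3$.
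\end{abstract}

\section{Introduction}

Adding Gaussian noise to a random vector increases its Shannon entropy at a decreasing rate. The rate is the Fisher information, by de Bruijn's identity \cite{Stam}, and Costa \cite{Costa} proved that even the entropy power is concave in the noise variance. Tsallis entropy deforms Shannon entropy through an index $q>0$, and one can ask for which indices the concavity survives.

On the line it holds for $q\in(0,3]$, by the work of Hung \cite{Hung} and of Wu, Yu and Guo \cite{WYG}. Sun \cite[Theorem 2]{Sun} reproved this, obtained the range $q\in[1,3]$ on $\R^d$, and showed that $3$ is the best upper endpoint in each dimension. The purpose of this paper is to give a simpler proof of Sun's theorem.

\paragraph{Earlier proofs}
Sign problems of this kind are usually solved by adding integration-by-parts identities until the integrand becomes a sum of squares, a procedure made systematic by J\"ungel and Matthes \cite{JM}. Chainais-Hillairet, J\"ungel and Schuchnigg \cite[Theorems 7 and 8]{CJS} applied it to the decay of $\int\|\nabla\phi_t^{q/2}\|^2$ for smooth positive solutions of nonlinear diffusion equations on the torus. Their multidimensional parameter region, found by computer algebra, contains $1\le q<3$ for the heat equation.

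Sun works by hand with $u=\phi_t^{q/2}$. The core of that proof is the inequality
\begin{equation}\label{eq:sun}
\int\Delta u\,\frac{\|\nabla u\|^2}{u}\le3\int(\Delta u)^2 ,
\end{equation}
which comes from a specially constructed sum of two squares. Optimality of the constant is shown by computing the logarithmic asymptotics of both sides along a one-dimensional sequence, and a second limit lifts the example to $\R^d$. Boundary terms are controlled through explicit derivatives of $u$ and $\sqrt u$ up to order three and the Sobolev trace theorem, with a separate argument for $q<1$. Wu and Yu \cite{WY} extend the concavity to weighted manifolds, using the same substitution and the same two squares.

\paragraph{The present method}
We take $g=\phi_t^{q/3}$ as the unknown. The entropy production is then a multiple of the cubic functional $\int g\|\nabla g\|^2$, and differentiating it gives
\begin{equation}\label{eq:intro}
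-\frac{q^2}{9}\frac{d^2}{dt^2}S_q(\phi_t)
=2q\int g(\Delta g)^2+(6-q)\int\|\nabla g\|^2\Delta g+(3-q)\int\frac{\|\nabla g\|^4}{g}.
\end{equation}
The threshold $3$ is already visible, so there is no optimal constant to determine. Each part of the theorem follows from \eqref{eq:intro}.
\begin{itemize}
\item If $d=1$, the middle integrand is an exact derivative. This settles all of $(0,3]$.
\item For general $d$, Bochner's formula and the square familiar from the Shannon case settle all of $[1,3]$.
\item Only the last term has $g$ in a denominator, and it alone blows up when $g$ approaches $|x_1|$ locally. This gives counterexamples for all $q>3$ and all $d$.
\end{itemize}
On the analytic side, we bound every integrand at once by a multiple of $\phi_T^q$ for a later time $T$. No boundary integral has to be estimated.

Several ingredients have earlier sources. The plan of differentiating along the equation for a power of $\phi_t$ is that of \cite{Sun}. The exponent $q/3$ arises from an optimization in the one-dimensional proof of \cite[Theorem 7]{CJS}, which implicitly contains the case $d=1$ of \eqref{eq:intro}. The square $\|\nabla^2\log g\|^2$ is classical; see \cite{Villani}. Jensen or H\"older bounds for derivatives of a Gaussian convolution are standard, and versions appear in \cite[Lemma 10]{Sun} and \cite[Section 3.5]{AH}. Our counterexample has the same local profile as Sun's. What we add is the observation that the cubic variable handles every dimension and the sharpness together, without passing through \eqref{eq:sun}. None of the cited results is assumed below.

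\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\partial^\alpha$ for a spatial derivative. Integrals without limits are over $\R^d$. The constant $C$ may change from line to line.

\paragraph{Organization}
Section \ref{sec:setup} states the results. Section \ref{sec:ibp} justifies the calculus, and Section \ref{sec:second} proves the main theorem. Section \ref{sec:power} treats entropy power as an application, and Section \ref{sec:end} concludes.

\section{Setting and Main Results}\label{sec:setup}

Let $\phi_0$ be a probability density on $\R^d$, let $p_t(x)=(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}$, and put $\phi_t=\phi_0*p_t$. For $t>0$ this is a smooth probability density satisfying
\[
\partial_t\phi_t=\Delta\phi_t,\qquad 0<\phi_t\le(4\pi t)^{-d/2}.
\]
The arguments for $t>0$ apply unchanged if $\phi_0$ is a probability measure.

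\begin{definition}
The Tsallis entropy of index $q>0$ of a density $\rho$ is
\[
S_q(\rho)=\frac{1-\int\rho^q}{q-1}\quad(q\ne1),\qquad S_1(\rho)=-\int\rho\log\rho .
\]
For $\mu>0$, the Tsallis entropy power is $N_{q,\mu}(\rho)=\exp(\mu S_q(\rho)/d)$.
\end{definition}

Since $\phi_t$ is bounded, $S_q(\phi_t)$ is finite for $q>1$. For $q\le1$ it lies in $(-\infty,+\infty]$, and heavy tails can make it infinite.

\paragraph{Concavity of the entropy}
The following is Sun's theorem, with the infinite case made explicit.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $d=1$ and $q\in(0,3]$, or let $d\ge2$ and $q\in[1,3]$. Then either $S_q(\phi_t)=+\infty$ for all $t>0$, which requires $q\le1$, or $t\mapsto S_q(\phi_t)$ is finite and smooth on $(0,\infty)$ and
\[
\frac{d^2}{dt^2}S_q(\phi_t)\le0 .
\]
\item[(ii)] For every $d\ge1$ and $q>3$ there is a smooth positive density $\phi_0$ such that $\frac{d^2}{dt^2}S_q(\phi_t)>0$ for all sufficiently small $t>0$.
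\end{enumerate}
\end{theorem}

\paragraph{Concavity of the entropy power}
Set
\[
\kappa_q=\begin{cases}
2(2-q)+d(q-1),&1\le q\le2,\\[1mm]
d(3-q)+\frac89(2d+1)(q-2),&2\le q\le3.
\end{cases}
\]

\begin{theorem}\label{thm:power}
Let $q\in[1,3]$ and $\mu>0$, and if $q=1$ assume that the entropy is finite. Then $\frac{d^2}{dt^2}N_{q,\mu}(\phi_t)\le0$ at every $t>0$ with $\mu\int\phi_t^q\le\kappa_q$. This condition holds for all $t>0$ if $\mu\int\phi_0^q\le\kappa_q$. For $q>1$ and arbitrary $\phi_0$, it holds once $(4\pi t)^{d(q-1)/2}\ge\mu q^{-d/2}/\kappa_q$.
\end{theorem}

This contains \cite[Theorems 5 and 6]{Sun}, where the threshold is the same for $q\le2$ and is $d(3-q)$ for $2\le q<3$. The case $q=1$, $\mu=2$ is Costa's theorem.

\paragraph{The cubic variable}
From now on $g=g_t:=\phi_t^{q/3}$. Substituting $\phi_t=g^{3/q}$ into the heat equation and using the chain rule gives
\begin{equation}\label{eq:g}
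q\,\partial_tg=q\,\Delta g+(3-q)\frac{\|\nabla g\|^2}{g}.
\end{equation}

\section{Justification of Integration by Parts}\label{sec:ibp}

In this section $q>0$ and $d\ge1$ are arbitrary. Call a function of $(t,x)$ \emph{admissible} if it is $\phi_t^q$ times a polynomial in the ratios $\partial^\alpha\phi_t/\phi_t$. This class is closed under $\partial_i$ and, by the heat equation, under $\partial_t$. Each derivative of $g$ is $g$ times a polynomial in the same ratios. Hence every product of derivatives of $g$ and powers of $g$ of total degree three, such as $g(\Delta g)^2$ or $(\partial_ig)^4/g$, is admissible.

\begin{lemma}\label{lem:ibp}
Suppose that $\int\phi_T^q<\infty$ for all $T>0$. Then every admissible $F$ is integrable for each $t>0$, and
\[
\frac{d}{dt}\int F=\int\partial_tF,\qquad\int\partial_iF=0 .
\]
\end{lemma}

\begin{pf}
Let $t\in[a,b]$, where $0<a<b<T$, and let $r\ge1$. The ratio $\partial^\alpha p_t/p_t$ is a polynomial in $x$ and $1/t$, so $|\partial^\alpha p_t/p_t|^rp_t\le Cp_T$. Jensen's inequality for the probability measure $p_t(x-y)\phi_0(y)\,dy/\phi_t(x)$ gives
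\[
\left|\frac{\partial^\alpha\phi_t}{\phi_t}\right|^r
\le\frac{\phi_0*\big(|\partial^\alpha p_t/p_t|^rp_t\big)}{\phi_t}
\le C\,\frac{\phi_T}{\phi_t}.
\]
Consider a product of $k$ such ratios. Inserting factors with $\alpha=0$, we may assume $k\ge q$. The choice $r=k/q$ then bounds the product by $C(\phi_T/\phi_t)^q$. Thus $|F|\le C\phi_T^q$ uniformly for $t\in[a,b]$, and the same is true of $\partial_tF$ and $\partial_iF$. The first identity follows by dominated convergence. The second holds for any smooth $F$ with $F,\partial_iF\in L^1$, by Fubini's theorem.
\end{pf}

Next we record de Bruijn's identity and deal with infinite entropy.

\begin{lemma}\label{lem:first}
Either $S_q(\phi_t)=+\infty$ for all $t>0$, or it is finite for all $t>0$. In the second case Lemma \ref{lem:ibp} applies, $S_q(\phi_t)$ is smooth in $t$, and
\begin{equation}\label{eq:first}
\frac{d}{dt}S_q(\phi_t)=q\int\phi_t^{q-2}\|\nabla\phi_t\|^2=\frac9q\int g\|\nabla g\|^2 .
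\end{equation}
\end{lemma}

\begin{pf}
For $q\ge1$ the hypothesis of Lemma \ref{lem:ibp} is automatic. For $q<1$ it follows from finiteness at a single time $s$. Indeed, $p_T\le\sum_{k\in\mathbb Z^d}a_k\,p_s(\cdot-k)$, where $a_k=\max_{k+[0,1]^d}p_T/\min_{[0,1]^d}p_s$ has Gaussian decay. Convolving with $\phi_0$ and using the subadditivity of $z\mapsto z^q$, we get $\int\phi_T^q\le(\sum_ka_k^q)\int\phi_s^q$.

For $q\ne1$, the derivative of $S_q(\phi_t)$ is $-\frac{q}{q-1}\int\phi_t^{q-1}\Delta\phi_t$, and one integration by parts gives \eqref{eq:first}. For the Shannon case, let $q\downarrow1$ in
\[
S_q(\phi_b)=S_q(\phi_a)+q\int_a^b\!\!\int\phi_t^{q-2}\|\nabla\phi_t\|^2\,dx\,dt,\qquad0<a<b.
\]
The entropies converge by monotone convergence, since $(z-z^q)/(q-1)\uparrow-z\log z$. The last integrand is dominated by $C\|\nabla\phi_t\|^2/\phi_t$, which is integrable on $[a,b]\times\R^d$ by Lemma \ref{lem:ibp} with $q=1$. So the identity holds at $q=1$ with a finite last term, which proves both the alternative and \eqref{eq:first}. In all cases the right side of \eqref{eq:first} is smooth in $t$, by repeated use of Lemma \ref{lem:ibp}.
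\end{pf}

\section{The Second Time Derivative of Tsallis Entropy}\label{sec:second}

Assume that the entropy is finite, and put
\[
X=\int g(\Delta g)^2,\qquad Y=\int g\|\nabla^2g\|^2,\qquad Z=\int\frac{\|\nabla g\|^4}{g},\qquad M=\int\|\nabla g\|^2\Delta g .
\]
The first three are nonnegative. Differentiate \eqref{eq:first}, integrate by parts once, and insert \eqref{eq:g}. The result is formula \eqref{eq:intro}:
\begin{equation}\label{eq:second}
-\frac{q^2}{9}\frac{d^2}{dt^2}S_q(\phi_t)
=\int\big(2g\Delta g+\|\nabla g\|^2\big)\,q\,\partial_tg
=2qX+(6-q)M+(3-q)Z=:J_q(g).
\end{equation}

\begin{pf}[Proof of Theorem \ref{thm:main}(i)]
If $d=1$, then $M=\frac13\int((g')^3)'=0$. Hence $J_q=2qX+(3-q)Z\ge0$ for $0<q\le3$.

In any dimension, integration by parts and Bochner's formula $\Delta\|\nabla g\|^2=2\|\nabla^2g\|^2+2\nabla g\cdot\nabla\Delta g$ give
\[
M=\int g\,\Delta\|\nabla g\|^2=2Y-2\int\operatorname{div}(g\nabla g)\,\Delta g=2Y-2X-2M .
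\]
Thus $3M=2Y-2X$. Writing $(6-q)M=3M+(3-q)M$ in \eqref{eq:second}, we obtain
\begin{equation}\label{eq:split}
J_q=(q-1)(2X+Y)+(3-q)(Y+M+Z).
\end{equation}
Finally, $M=-\int\nabla g\cdot\nabla\|\nabla g\|^2=-2\int\nabla^2g(\nabla g,\nabla g)$, so
\begin{equation}\label{eq:square}
Y+M+Z=\int g\left\|\nabla^2g-\frac{\nabla g\otimes\nabla g}{g}\right\|^2=\int g^3\|\nabla^2\log g\|^2\ge0 .
\end{equation}
Hence $J_q\ge0$ for $1\le q\le3$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}(ii)]
Let $q>3$, so that $Z$ has a negative coefficient in \eqref{eq:second}. We make $Z$ large while $X$ and $M$ stay bounded. For $0<\eps\le1$, take
\[
h=r\psi,\qquad r=r(x_1)=\sqrt{x_1^2+\eps^2},\qquad\psi(x)=e^{-\sqrt{1+\|x\|^2}} .
\]
Then $|r'|\le1$, $0\le rr''\le1$, $\int_\R r''\,dx_1=2$ and $\|\nabla\psi\|+|\Delta\psi|\le C\psi$. With $w=(1+\|x\|)\psi$ and constants independent of $\eps$, it follows that
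\[
\|\nabla h\|\le Cw,\qquad|\Delta h|\le r''\psi+Cw,\qquad h|\Delta h|\le Cw^2 .
\]
Since $w^3\le Ce^{-\|x\|}$, we get
\[
X(h)+|M(h)|\le\int\big(h|\Delta h|+\|\nabla h\|^2\big)|\Delta h|\le C\int(1+r'')e^{-\|x\|}\le C .
\]
As $\eps\to0$, the integrand of $Z(h)$ converges for $x_1\ne0$ to $\|\nabla(x_1\psi)\|^4/(|x_1|\psi)$. Near the origin this is at least a positive multiple of $1/|x_1|$, so $Z(h)\to\infty$ by Fatou's lemma. Fix $\eps$ with $J_q(h)<0$, and let $\phi_0$ be $h^{3/q}$ normalized to mass one. By homogeneity, $J_q(g_0)<0$.

It remains to pass to positive times. All derivatives of $\log\phi_0$ of positive order are bounded, so $|\partial^\alpha\phi_0|\le C_\alpha\phi_0$. Convolution with $p_t$ gives $|\partial^\alpha\phi_t|\le C_\alpha\phi_t$. In particular $\partial_t\phi_t\le C\phi_t$, so $\phi_t\le C\phi_0$ for $t\le1$. The integrand of $J_q(g_t)$ is admissible, so for these $t$ it is bounded in absolute value by $C\phi_0^q\in L^1$. It converges pointwise to that of $J_q(g_0)$ as $t\downarrow0$. Hence $J_q(g_t)<0$ for small $t>0$, and \eqref{eq:second} finishes the proof.
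\end{pf}

\begin{remark}
Under $u=g^{3/2}$, the two squares that prove \eqref{eq:sun} in \cite{Sun} integrate to $\frac94(2X+Y)$, and \eqref{eq:square} corresponds to the other square identity of that paper. So \eqref{eq:split} agrees with a linear combination of Sun's identities. In the cubic variable those two squares do not have to be found or expanded, because they are simply $g(\Delta g)^2$ and $g\|\nabla^2g\|^2$.
\end{remark}

\section{Application to Tsallis Entropy Power}\label{sec:power}

\begin{pf}[Proof of Theorem \ref{thm:power}]
Put $U=\int g^3=\int\phi_t^q$ and $E=\int g\|\nabla g\|^2$. By \eqref{eq:first} and \eqref{eq:second},
\begin{equation}\label{eq:N}
\frac{d^2}{dt^2}N_{q,\mu}(\phi_t)=\frac{9\mu}{d\,q^2}\,N_{q,\mu}(\phi_t)\left(\frac{9\mu}{d}E^2-J_q\right).
\end{equation}
Keep $g$ fixed and regard $J_s=J_s(g)$ as an affine function of its index $s$. Identity \eqref{eq:split} holds for every index, so
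\[
J_1=2\int g^3\|\nabla^2\log g\|^2,\qquad J_2=\int\frac{(2g\Delta g+\|\nabla g\|^2)^2}{g},\qquad J_3=4X+2Y,
\]
where $J_2$ is read directly from its definition. Integration by parts gives
\[
\int g^3\Delta\log g=-3E,\qquad\int g\big(2g\Delta g+\|\nabla g\|^2\big)=-3E,\qquad\int g^2\Delta g=-2E .
\]
Apply the Cauchy--Schwarz inequality to each of these, and use $(\operatorname{tr}A)^2\le d\|A\|^2$. This yields
\[
UJ_1\ge\frac{18}{d}E^2,\qquad UJ_2\ge9E^2,\qquad UJ_3\ge\Big(16+\frac8d\Big)E^2 .
\]
In other words, $UJ_s\ge9\kappa_sE^2/d$ for $s=1,2,3$. Both sides are affine in $s$ on $[1,2]$ and on $[2,3]$, so the inequality holds at $s=q$. Hence \eqref{eq:N} is nonpositive whenever $\mu U\le\kappa_q$. The remaining assertions follow from Young's inequality, which gives $U\le\int\phi_0^q$ and $U\le\int p_t^q=q^{-d/2}(4\pi t)^{-d(q-1)/2}$.
\end{pf}

\section{Conclusion}\label{sec:end}

Writing $\phi_t^q$ as a cube reduces Sun's theorem to the three-term formula \eqref{eq:second}. That formula gives the range $(0,3]$ on the line, the range $[1,3]$ in every dimension, and the failure of concavity beyond $3$. It is also valid for $q<1$ and $d\ge2$ whenever the entropy is finite. We have not determined its sign in that regime, where the heat kernel rules out concavity for $q<1-2/d$ \cite[Remark 20]{Sun}. We also make no claim that the thresholds $\kappa_q$ are optimal for $q>1$.

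\end{document}
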